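# Certifying the Projection in Reduced-Rank Model-Based Clustering Can Require $p^{2K+1}$ Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reduced-rank model of Yang, Wang and Ma assumes that some $r$-dimensional projection of $p$ variables is a mixture of $K$ Gaussians. Its parameter count is linear in $p$. We show that the sample size needed to certify the projection can be far larger. Suppose that the projection uses at most $s$ variables, where $s$ is large and $\log p$ is at most polynomial in $s$, and that the mixture parameters are bounded, with weights above a small constant. For $r=1$ and independent Laplace or logistic noise variables, order $s^{2K+1}\log(ep/s)$ observations are necessary and sufficient for a confidence set valid over the model to exclude all directions made of noise alone. The same order is the minimax sample size for finding a direction correlated with the true one, over a class with identification margin of order $s^{-K}$. Lower bounds are also given for every rank and every i.i.d. noise law with a bounded density and all moments. When the cluster means are required to be separated, order $s^3\log(ep/s)$ observations remain necessary for a small fixed accuracy, and confidence sets shrink no faster than $n^{-1/8}$. Both of these bounds are attained when there are exactly $r$ informative variables and the noise has a nonzero fourth cumulant and is not sub-Gaussian.

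*Mathematics subject classification:* 62H30, 62C20, 62G15.

*Key words:* Clustering, Gaussian mixture model, Reduced-rank model, Lower bound, Edgeworth expansion.

## 1. Introduction

A Gaussian mixture with $K$ components in $\mathbb R^p$ has order $Kp^2$ parameters, and much of high-dimensional model-based clustering is concerned with lowering this number. For instance, [16] uses diagonal covariance matrices, and [3] places the clusters in a subspace with a Gaussian complement. Yang, Wang and Ma [21] model only a projection $\mathbf B^T\mathbf X$ and leave the rest of the distribution unspecified. For fixed $p$, they state $\sqrt n$-consistency and selection consistency for a penalized estimator of $\mathbf B$. Since the model is meant for large $p$, one would like versions with guarantees in which $n$ grows in proportion to the number of parameters.

Such guarantees exist when the whole vector is a Gaussian mixture. Sharp rates are given in [8] for a known covariance matrix and in [4] for an unknown common one, and in both cases $n\gg p$ suffices for consistency. Sparse two-component mixtures are studied in [18]. Lower bounds of the form $p^{\Omega(K)}$ are known for statistical query algorithms [7], but they restrict computation and not sample size. Likewise, the spurious projections of Gaussian data studied in [2] disappear once $n\gg p$. We know of no information-theoretic lower bound superlinear in $p$ for the model of [21].

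In this paper, we show that the required sample size is a power of the dimension whose exponent grows with $K$. For rank one and noise such as Laplace, the exponent for excluding pure-noise directions is exactly $2K+1$. Two clusters thus require order $p^5$ observations, and four require order $p^9$. Restricting the model to separated clusters still leaves a lower bound of order $p^3$, which exceeds the parameter count of the full Gaussian mixture.

The reason is that averages of noise variables almost satisfy the model. That high-dimensional projections are nearly Gaussian is classical [6, 14]. We use a finer fact. A normalized sum of $s$ symmetric variables with a positive fourth cumulant behaves like a Gaussian variable with a slightly random variance, and $K$ Gaussians approximate it with error $s^{-K}$. Removing this error in one hidden direction gives a law that satisfies the model exactly. The change carries information of order $s^{-2K}$ per observation, while the hidden direction has entropy of order $s\log(ep/s)$.

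Several tools come from earlier work. Gaussian quadrature is used for mixture lower bounds in [4, 7, 20], and second-moment bounds involving a squared overlap appear in sparse principal component analysis [5]. Our upper bounds use the zero count of [13], compactness arguments in the style of [12, 15], and median-of-means estimation over VC classes [9]. Measuring weak identification by the size of valid confidence sets follows [10, 11].

Section 2 describes the model and a moment-based confidence set. Section 3 states the lower and upper bounds, and Section 4 summarizes. Appendix A contains the proofs. Appendix B shows that the consistency theorem of [21] itself needs an additional assumption.

## 2. Reduced-rank Model and Honest Inference

The data are $n$ independent copies of $\mathbf X\in\mathbb R^p$. The integers $K,r\ge1$ are fixed and known.

### 2.1. Reduced-rank Gaussian mixture model

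Let $\mathcal B_s$ be the set of $p\times r$ matrices with orthonormal columns and at most $s$ nonzero rows. The choice $s=p$ imposes no sparsity. The model of [21] is

$$\mathbf B^T\mathbf X\sim F_\theta=\sum_{k=1}^K\pi_kN_r(\mu_k,\Sigma_k).\tag{2.1}$$

We consider two compact parameter sets,

$$\Theta=\{\theta:\ \pi_k\ge c_0,\ \|\mu_k\|\le c_1,\ c_2I\preceq\Sigma_k\preceq c_3I\text{ for all }k\},$$

$$\Theta_{\rm sep}=\{\theta\in\Theta:\ \|\mu_k-\mu_l\|\ge c_4\text{ for all }k\ne l\}.$$

The bounds on the means and covariance matrices in $\Theta$ are Assumptions 1 and 2 of [21]. Dropping the bound on the weights enlarges the model, so it preserves our lower bounds for confidence sets.

For $\Omega\in\{\Theta,\Theta_{\rm sep}\}$, let $\mathcal M(\Omega)$ consist of the laws $Q$ that satisfy (2.1) with some $\mathbf B\in\mathcal B_s$ and $\theta\in\Omega$, and for which no other $r$-dimensional subspace carries a finite Gaussian mixture. The column space of $\mathbf B$ is therefore identifiable.

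A data-dependent set $\mathcal C\subseteq\mathcal B_s$ is *honest for* $\Omega$ if

$$Q^n(\mathbf B\in\mathcal C)\ge0.95$$

for every $Q\in\mathcal M(\Omega)$ and every corresponding $\mathbf B$. An honest set is allowed to be large at difficult laws. We ask how small it can be at one simple law, described in Assumption 2 below.

### 2.2. A moment-based confidence set

For a multi-index $\beta$, let $m_\beta(\theta)$ be the corresponding moment of $F_\theta$. The lack of fit of $\mathbf B$ is

$$\Delta_J(Q,\mathbf B)=\min_{\theta\in\Omega}\ \max_{|\beta|\le J}\big|E_Q(\mathbf B^T\mathbf X)^\beta-m_\beta(\theta)\big|.\tag{2.2}$$

Let $M$ be the smallest odd integer above $A_1s\log(ep/s)$, and form $M$ disjoint batches of $\lfloor n/M\rfloor$ observations. Define $\widehat\Delta_J(\mathbf B)$ by replacing each expectation in (2.2) with the median of its batch averages. Set

$$\widehat{\mathcal C}_J=\{\mathbf B\in\mathcal B_s:\widehat\Delta_J(\mathbf B)\le\varepsilon_n\},\qquad \varepsilon_n=A_2\sqrt{s\log(ep/s)/n},$$

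where $A_1,A_2$ are large constants. If $n<M$, set $\widehat{\mathcal C}_J=\mathcal B_s$. This set serves to show that the lower bounds are sharp, and we make no claim about its computational cost.

## 3. Sample Size Theory

We use the following assumptions.

**Assumption 1.** The constants $c_0,\dots,c_4$ are positive, $c_2<1<c_3$, and $c_0$ is below a threshold depending only on $K$ and $r$.

**Assumption 2.** Under the reference law $P$, $\mathbf X=(\mathbf X_1,\mathbf W)$. The vector $\mathbf X_1\in\mathbb R^{p_0}$ has a fixed law with all moments finite, and (2.1) holds with some $\theta^*\in\Theta$ and some $\mathbf B^*$ supported on these $p_0$ variables. The coordinates of $\mathbf W$ are independent of $\mathbf X_1$ and are independent copies of a fixed variable $\xi$. This variable has mean zero, variance one, a bounded density and all moments finite.

**Assumption 3.** We have $s_0\le s\le p$ and $\log p\le s^a$, where $a>0$ is fixed and $s_0$ is a sufficiently large constant.

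Assumption 2 follows the design of the variable selection experiments in [21], with a general noise law. If $p_0=r$ and $\xi$ is not sub-Gaussian, then $P\in\mathcal M(\Theta)$.

Write $\kappa_j$ for the cumulants of $\xi$. Call $\mathbf B$ a *noise frame* if its first $p_0$ rows vanish. Constants such as $c$, $C$ and $s_0$ may depend on all the fixed quantities above, but not on $n$, $p$ or $s$.

**Theorem 3.1.** *(Lower bound) Under Assumptions 1–3, let $L=\lfloor K^{1/r}\rfloor$ and*

$$d=\begin{cases}2L+1,&\kappa_4>0,\\ \max(3,L+1),&\kappa_4\le0.\end{cases}\tag{3.1}$$

*If $n\le cs^d\log(ep/s)$, then every set that is honest for $\Theta$ contains a noise frame with $P$-probability at least $0.9$.*

Below this sample size, no honest procedure can reliably establish that the projection involves even one informative variable. For $r=1$ and $\kappa_4>0$ the exponent is $2K+1$. The next result shows that it cannot be raised in general.

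**Theorem 3.2.** *(Sharpness) Under Assumptions 1–3, let $r=1$ and $\xi=\sqrt V Z$, where $Z\sim N(0,1)$ is independent of $V\geq0$ and the support of $V$ is infinite. The set $\widehat{\mathcal C}_{4K}$ is honest for $\Theta$. If $n\ge Cs^{2K+1}\log(ep/s)$, then with $P$-probability at least $0.9$ it contains no noise frame.*

Here $\kappa_4=3\operatorname{Var}V>0$, so the two theorems match for every law of $\mathbf X_1$ allowed by Assumption 2. The Laplace and logistic laws are of this form [1].

Next, we turn to point estimation with $r=1$. A uniform result requires a quantitative form of identifiability. Write $\pm b_Q$ for the true direction. Let $\mathcal M(\gamma,\rho,D)$ consist of the laws $Q\in\mathcal M(\Theta)$ such that, for all $b\in\mathcal B_s$,

$$E_Q(b^T\mathbf X)^{8K}\le D,\qquad\text{and}\qquad \Delta_{4K}(Q,b)\ge\gamma\ \text{ whenever }|b^Tb_Q|\le\rho .$$

By Lemma A.1, a reference law with $\kappa_4>0$ can belong to this class only if $\gamma\le Cs^{-K}$. Thus $s^{-K}$ is, in order, the strongest margin that can be assumed without ruling out such noise.

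**Theorem 3.3.** *(Point estimation) Let $r=1$, and let Assumptions 1 and 3 hold. There are constants $\gamma_0,\rho,D>0$ such that*

$$\sup_{\widehat b}\ \inf_{Q\in\mathcal M(\gamma_0s^{-K},\rho,D)}Q^n\big(|\widehat b^{\,T}b_Q|>\rho\big)\quad
\begin{cases}\le0.1,&n\le cs^{2K+1}\log(ep/s),\\ \ge0.9,&n\ge Cs^{2K+1}\log(ep/s),\end{cases}$$

*where the supremum is over all estimators with values in the unit sphere.*

The hard laws in Theorems 3.1 and 3.3 have nearly coincident components, which the assumptions of [21] permit. Our last theorem shows what remains when they are excluded. Let $\mathbf B_W$ denote the last $p-p_0$ rows of $\mathbf B$, and put

$$R(\mathcal C)=\sup_{\mathbf B\in\mathcal C}\|\mathbf B_W\|_F .$$

When $p_0=r$, this is the radius of $\mathcal C$ about the true subspace in the usual sine distance.

**Theorem 3.4.** *(Separated clusters) Let Assumptions 1–3 hold, and suppose that $\theta^*$ satisfies the mean, covariance and separation constraints of $\Theta_{\rm sep}$ strictly. Let $\mathcal C$ be honest for $\Theta_{\rm sep}$. Each of the following bounds holds with $P$-probability at least $0.9$.*

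*(i) If $n\le cs^3\log(ep/s)$, then $R(\mathcal C)\ge\epsilon_0$, where $\epsilon_0>0$ is a constant.*

*(ii) For every $n$, $R(\mathcal C)\ge cn^{-1/8}$.*

*(iii) Suppose also that $p_0=r$, $\kappa_4\neq0$ and $\xi$ is not sub-Gaussian. For a sufficiently large constant $J$, the set $\widehat{\mathcal C}_J$ built from $\Theta_{\rm sep}$ is honest for $\Theta_{\rm sep}$ and satisfies*

$$R(\widehat{\mathcal C}_J)\le C\{s^3\log(ep/s)/n\}^{1/8}.$$

Under the conditions of (iii), the sample size for a small fixed accuracy is therefore exactly of order $s^3\log(ep/s)$, and the rate for fixed $p$ and $s$ is exactly $n^{-1/8}$. In particular, no estimator has an honest error bound of order $n^{-1/2}$ at $P$, however large the fixed separation is.

## 4. Summary

Modeling only a projection reduces the number of parameters, but it allows averages of noise variables to compete with the true projection. For rank one and Laplace noise, ruling them out takes order $s^{2K+1}\log(ep/s)$ observations. Separation of the clusters still leaves a cubic lower bound.

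These results concern guaranteed inference on the parameter defined by (2.1). They do not say that a useful partition is hard to find at $P$, and they need not apply to models that restrict the complementary directions. The exact exponent without separation remains open for $r\ge2$ and for noise with $\kappa_4\le0$.

## Appendix A: Technical Proofs

Write $\phi$ for the standard normal density, $H_j$ for the Hermite polynomials with $\phi^{(j)}=(-1)^jH_j\phi$, and $\|\cdot\|_1$ for the $L^1$ or total variation norm. Moment generating functions are treated as formal power series.

The differences $Y_j=(W_{2j-1}-W_{2j})/\sqrt2$ are independent and symmetric, with variance one and a bounded density. Their cumulants $\bar\kappa_j$ satisfy $\bar\kappa_4=\kappa_4/2$.

**Lemma A.1.** *Fix an integer $L\ge1$, define $d$ by (3.1), put $\nu=2(d-1)$, and fix an integer $N>\nu$. Let $f$ be the density of $U=m^{-1/2}\sum_{j\le m}Y_j$, and put $\tau=m^{-1/4}$. For large $m$ there are a Gaussian mixture density $g$ with at most $L$ components and an even polynomial $q$ such that*

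$$Eq(U)=0,\qquad \|g-f(1+\tau^\nu q)\|_1\le C\tau^N.\tag{A.1}$$

*The degree and coefficients of $q$ are bounded in $m$. The components of $g$ have means $O(\tau)$, variances $1+O(\tau^2)$, and weights bounded below in terms of $L$. The moments of $f$ and $g$ through order $\nu$ differ by $O(\tau^\nu)$. If $\nu=4$, then $g=\phi$.*

*Proof.* Write

$$A(z)=e^{-z^2/2}Ee^{zU}=\exp\Big(\sum_{j\ge4}\bar\kappa_j\tau^{2j-4}z^j/j!\Big)=\sum_ja_jz^j .$$

Every monomial $\tau^iz^j$ in this series has $i\ge j$. Hence $a_j=O(\tau^j)$, and $A(z/\tau)\to\exp(\bar\kappa_4z^4/24)$ coefficientwise.

We first construct $g=\sum_lw_lN(\tau x_l,1+\tau^2y_l)$, with bounded $x_l,y_l$, such that

$$\sum_jb_jz^j:=\sum_lw_l\exp(x_l\tau z+y_l\tau^2z^2/2)\quad\text{satisfies}\quad b_j=a_j\ \text{ for }j<\nu.\tag{A.2}$$

For $\nu=4$, take $g=\phi$. Otherwise, we use the $L$-point Gaussian quadrature rule of a nondegenerate normal law. It has distinct nodes and positive weights, and it matches moments $0,\dots,2L-1$. The Jacobian of these moments with respect to the weights and nodes is a nonsingular confluent Vandermonde matrix, up to column scaling. So every nearby moment vector is matched by a unique nearby rule.

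If $\kappa_4>0$, write $A(z/\tau)=\sum_j\beta_j(z^2/2)^j/j!$. The $\beta_j$ converge to the moments of $N(0,\bar\kappa_4/3)$. Choose $w_l,y_l$ with $\sum_lw_ly_l^j=\beta_j$ for $j<2L$, and put $x_l=0$. This gives (A.2) with $\nu=4L$.

If $\kappa_4\le0$, fix a large constant $\lambda$. Through degree $2L-1$, the series $e^{z^2/2}A(z/(\lambda\tau))$ is close to $e^{z^2/2}$, so it agrees with some $\sum_lw_le^{u_lz}$. This rule is symmetric by uniqueness. Taking $x_l=\lambda u_l$ and $y_l=-\lambda^2$ gives (A.2) with $\nu=2L$.

We now use the local Edgeworth theorem [17, Chapter VII]. For i.i.d. summands with a bounded density and a finite $k$th moment, $k\geq3$, the density $f(u)$ differs from its Edgeworth expansion through order $m^{-(k-2)/2}$ by $o(m^{-(k-2)/2})/(1+|u|^k)$, uniformly in $u$. That expansion is obtained by truncating $A$ in powers of $\tau$ and replacing $z^j$ by $H_j\phi$. Taking $k$ large gives

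$$f=\phi(1+\mathcal E)+O(\tau^N),\qquad \mathcal E=\sum_{1\le j<N}a_jH_j,$$

in $L^1$ with any fixed polynomial weight. Taylor expansion in $\tau$, with $w_l,x_l,y_l$ held fixed, gives

$$g=\phi(1+\mathcal E+\mathcal D)+O(\tau^N)\ \text{ in }L^1,\qquad \mathcal D=\sum_{\nu\le j<N}(b_j-a_j)H_j .$$

The even polynomials $\mathcal E$ and $\mathcal D$ have coefficients $O(\tau)$ and $O(\tau^\nu)$, respectively. Put $\tilde q=\tau^{-\nu}\mathcal D\sum_{i=0}^{N-1}(-\mathcal E)^i$. Then

$$(1+\mathcal E)(1+\tau^\nu\tilde q)=1+\mathcal E+\mathcal D-\mathcal D(-\mathcal E)^N,$$

so $\|g-f(1+\tau^\nu\tilde q)\|_1=O(\tau^N)$. Integration shows that $\tau^\nu E\tilde q(U)=O(\tau^N)$, and $q=\tilde q-E\tilde q(U)$ satisfies (A.1). The statement on moments follows from (A.2) and $a_\nu,b_\nu=O(\tau^\nu)$. □

**The hidden direction.** Put

$$m=\lfloor s/(8r)\rfloor,\qquad h=\lfloor p/s\rfloor,\qquad \ell=\log(eh)\asymp\log(ep/s),\qquad\delta=\tau^\nu,$$

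and fix $N>4(d+a)$. A *group* consists of $m$ blocks, each containing $h$ pairs of noise variables. For large $s$ there is room for $r$ disjoint groups. Let $P_0$ be the law of the vector $w$ of variables in one group.

Choose independently and uniformly one pair and one sign in each block. Let $t$ be the resulting unit vector, for which $t^Tw=m^{-1/2}\sum\pm Y_j$. It has $2m$ nonzero entries, and $t^Tw$ has density $f$ under $P_0$.

For every $b$ with $\|b\|\le1$ and every real $x$,

$$E_t\exp(x\,b^Tt)\le\exp\{2x^2/(m\ell)\}.\tag{A.3}$$

Indeed, the left side factors over the blocks, and for $y\in\mathbb R^h$ with $u=\|y\|$,

$$h^{-1}\sum_i\cosh y_i\le1+(\cosh u-1)/h\le e^{2u^2/\ell}.$$

The first inequality follows from the power series. For $u\le\ell/2$, the second follows from $\cosh u-1\le u^2e^u/2$ and $e^{\ell/2}/h=e^{1-\ell/2}\le2/\ell$. For $u>\ell/2$, it follows from $\cosh u\le e^u$.

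Define a signed measure of total mass one by

$$d\widetilde Q_t=\{1+\delta q(t^Tw)\}\,dP_0 .$$

To obtain a probability measure, put $k=\min(g/f,|1+\delta q|)$, with $k=0$ where $f=0$. Let $Q_t$ be the sum of $k(t^Tw)\,dP_0$ and the image of the measure $(g-kf)(u)\,du$ under $u\mapsto ut$. Then $t^Tw$ has density exactly $g$ under $Q_t$. Since $0\le g-kf\le|g-f(1+\delta q)|$, (A.1) gives

$$\|Q_t-\widetilde Q_t\|_1\le C\tau^N.\tag{A.4}$$

If $n\le s^d\log(ep/s)$, then $n\tau^N\to0$ as $s\to\infty$ by Assumption 3. Therefore

$$\|Q_t^n-\widetilde Q_t^n\|_1\le(1+C\tau^N)^n-1=o(1).\tag{A.5}$$

**Lemma A.2.** *If $n\le cs^d\log(ep/s)$ with $c$ small enough, then $\|E_tQ_t^n-P_0^n\|_1\le0.05/r$.*

*Proof.* Let $t'$ be an independent copy of $t$. Put $\varrho=t^Tt'$, and let $S$ be the number of blocks in which the same pair is chosen. Under $P_0$, all joint cumulants of $(t^Tw,t'^Tw)$ of odd order vanish. The mixed cumulant of order two is $\varrho$, and each mixed cumulant of a fixed order at least four is $O(S/m^2)$.

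For even $i$ and $j$, expand $\operatorname{Cov}\{(t^Tw)^i,(t'^Tw)^j\}$ by the moment–cumulant formula. Every term contains a mixed cumulant. A term whose only mixed factor has order two also contains an odd cumulant, so it vanishes. Because $q$ is even and centered, it follows that

$$|E_{P_0}q(t^Tw)q(t'^Tw)|\le C(\varrho^2+S/m^2).$$

Since $\delta^2=m^{1-d}$, we have $Cn\delta^2\le\eta m\ell$, where $\eta$ can be made arbitrarily small by the choice of $c$. The density $\Lambda$ of $E_t\widetilde Q_t^n$ with respect to $P_0^n$ has mean one, and

$$E\Lambda^2=E_{t,t'}\{1+\delta^2E_{P_0}q(t^Tw)q(t'^Tw)\}^n\le E_{t,t'}\exp\{\eta m\ell(\varrho^2+S/m^2)\}.$$

Now $S/m^2$ is the conditional mean of $\varrho^2$ given the chosen pairs. By the Cauchy–Schwarz and Jensen inequalities, and then (A.3) with an independent $Z\sim N(0,1)$,

$$E\Lambda^2\le Ee^{2\eta m\ell\varrho^2}=Ee^{2\sqrt{\eta m\ell}\,Z\varrho}\le Ee^{8\eta Z^2}=(1-16\eta)^{-1/2}.$$

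The lemma follows from $E|\Lambda-1|\le(E\Lambda^2-1)^{1/2}$ and (A.5). □

**Lemma A.3.** *Let $\mathcal C$ be honest for $\Omega$. If a law $Q$ satisfies (2.1) with $\mathbf B\in\mathcal B_s$ and $\theta\in\Omega$, then $Q^n(\mathbf B\in\mathcal C)\ge0.95$, whether or not $Q$ is identifiable.*

*Proof.* Let $Q'$ be the law of $\mathbf Bu+(I-\mathbf B\mathbf B^T)v$, where $u\sim F_\theta$ and $v$ is an independent vector of i.i.d. Laplace variables. For $0<\eta<1$, the law $(1-\eta)Q+\eta Q'$ satisfies (2.1) with the same $\mathbf B$ and $\theta$. Under this law, $b^T\mathbf X$ is not sub-Gaussian for any $b$ outside the column space of $\mathbf B$. The law therefore belongs to $\mathcal M(\Omega)$. Apply honesty and let $\eta\to0$. □

**Proof for Theorem 3.1:**

Take $r$ disjoint groups with independent vectors $t_1,\dots,t_r$. Modify $P$ by giving group $i$ the law $Q_{t_i}$, keeping the groups and the remaining variables independent. After padding with zeros, $(t_1,\dots,t_r)$ is a noise frame in $\mathcal B_s$, and its projection has density $g^{\otimes r}$.

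This density has at most $L^r\le K$ components. By Lemma A.1 and Assumption 1, it equals $F_\theta$ for some $\theta\in\Theta$, after repeating components if necessary. By Lemma A.3, an honest set contains a noise frame with probability at least $0.95$ under each modified law.

The average of the modified sample laws is a product over the groups. By Lemma A.2, it is within $0.05$ of $P^n$, and the result follows. □

**Lemma A.4.** *Let $\mathcal A$ be either $\mathcal B_s$ or a single element of it, and suppose that $E_Q\|\mathbf B^T\mathbf X\|^{2J}\le D$ on $\mathcal A$. If $A_1$ and then $A_2$ are large enough in terms of $J,r,D$, and $n\ge M$, then with probability at least $0.95$,*

$$\sup_{\mathbf B\in\mathcal A}|\widehat\Delta_J(\mathbf B)-\Delta_J(Q,\mathbf B)|\le\varepsilon_n .$$

*Proof.* Fix a monomial of degree at most $J$. Let $I_i(\mathbf B)$ indicate that its average over batch $i$ has error exceeding $\varepsilon_n$. For large $A_2$, Chebyshev's inequality gives $EI_i(\mathbf B)\le1/4$.

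If $\mathcal A=\mathcal B_s$, each $I_i$ is determined by the sign of a polynomial in $\mathbf B$ of degree at most $2J$. By Warren's bound [19], $M\ge k$ such polynomials in $k$ variables have at most $(CJM/k)^k$ sign patterns. Hence $(I_1,\dots,I_M)$ takes at most $\Pi=\binom ps(CJM/(sr))^{sr}$ values as $\mathbf B$ varies. This also holds trivially for a singleton. Symmetrization and the finite-class maximal inequality give

$$E\sup_{\mathbf B\in\mathcal A}\Big|M^{-1}\sum_i\{I_i(\mathbf B)-EI_i(\mathbf B)\}\Big|\le C\sqrt{\frac{\log(2\Pi)}M}\le C\sqrt{\frac{\log A_1}{A_1}}.$$

Apply Markov's inequality and a union bound over the monomials. With probability at least $0.95$, fewer than half of the batches are inaccurate for each monomial and each $\mathbf B$. All the medians then have error at most $\varepsilon_n$. □

Applied to the true $\mathbf B$, this lemma shows that $\widehat{\mathcal C}_J$ is honest, since the moments of $F_\theta$ are bounded on $\Theta$. It also applies to $P$ with $\mathcal A=\mathcal B_s$, because the cumulants of a unit projection of $P$ are bounded independently of $p$. Thus, for $n\geq M$, with $P$-probability at least $0.95$,

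$$\Delta_J(P,\mathbf B)\le2\varepsilon_n\quad\text{for all }\mathbf B\in\widehat{\mathcal C}_J.\tag{A.6}$$

We next use two standard facts.

(a) The functions $\exp(\mu^Tz+z^T\Sigma z/2)$ with distinct $(\mu,\Sigma)$ are linearly independent over the polynomials. This follows by restricting to a generic line and comparing growth.

(b) A nonzero linear combination of $k$ univariate Gaussian densities changes sign at most $2(k-1)$ times. This is proved in [13] for distinct variances. The general case follows because strict sign changes persist under small perturbations.

**Lemma A.5.** *For $r=1$ and the noise law of Theorem 3.2, every noise frame $b\in\mathcal B_s$ satisfies*

$$\Delta_{4K}(P,b)\ge c\|b\|_4^{4K}\ge cs^{-K}.$$

*Proof.* The second inequality is Cauchy–Schwarz. Suppose that the first fails, and now write $\tau=\|b\|_4\le1$. There is then a sequence of dimensions, vectors $b$ and parameters $\theta\in\Theta$ along which the moments through order $4K$ differ by $o(\tau^{4K})$. Put

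$$\lambda=\max_k\{\tau,|\mu_k|,|\Sigma_k-1|^{1/2}\},\qquad x_k=\frac{\mu_k}\lambda,\qquad y_k=\frac{\Sigma_k-1}{\lambda^2},\qquad\omega=\frac{\tau^2}{\lambda^2},$$

and let $\zeta=\tau^{-2}\sum_jb_j^2(V_j-1)$. Multiply both moment generating series by $e^{-z^2/2}$ and replace $z$ by $z/\lambda$. As $\lambda\ge\tau$, the coefficients through degree $4K$ of

$$\sum_k\pi_ke^{x_kz+y_kz^2/2}-Ee^{\omega\zeta z^2/2}\tag{A.7}$$

tend to zero.

The coefficients $b_j^2/\tau^2$ have Euclidean norm one, so every moment of $\zeta$ is bounded. Pass to a subsequence along which the scalars converge and $\zeta$ converges in law and in moments. We keep the same letters for the limits. The limit $\zeta$ has infinite support. Indeed, if the largest coefficient tends to zero, then $\zeta$ is a nondegenerate normal variable. Otherwise it has an independent summand that is a positive multiple of $V-1$.

If $\omega>0$, replace the law of $\omega\zeta$ by its $(K+1)$-point Gaussian quadrature rule. This does not change (A.7) through degree $4K$, and its second term now has $K+1$ distinct components. If $\omega=0$, its second term equals one, while the definition of $\lambda$ forces $(x_k,y_k)\ne(0,0)$ for some $k$, with $\pi_k\ge c_0$.

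In either case, multiply by $e^{Cz^2/2}$ to make all variances positive. We obtain a combination of at most $2K+1$ Gaussian densities whose moments of orders $0,\dots,4K$ vanish. It is nonzero by (a), and it changes sign at most $4K$ times by (b). A polynomial of degree at most $4K$ with the same sign pattern has a positive integral against it, which is a contradiction. □

**Proof for Theorem 3.2:**

Honesty was established after Lemma A.4. If $n\ge Cs^{2K+1}\log(ep/s)$ with $C$ large, then $n\ge M$ and $2\varepsilon_n$ is below the bound $cs^{-K}$ of Lemma A.5. The result follows from (A.6). □

**Proof for Theorem 3.3:**

For the upper bound, let $\widehat b$ minimize $\widehat\Delta_{4K}$ over $\mathcal B_s$. By Lemma A.4, with probability at least $0.95$,

$$\Delta_{4K}(Q,\widehat b)\le2\varepsilon_n<\gamma_0s^{-K}.$$

This forces $|\widehat b^{\,T}b_Q|>\rho$.

For the lower bound, let $P$ now be the law of $p$ independent standardized Laplace variables. Take $L=K$, so that $\delta=m^{-K}$. Extend $Q_t$ and $\widetilde Q_t$ from one group to $\mathbb R^p$ by keeping the other variables independent and unchanged.

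We first verify the moment and margin conditions. By construction and Cauchy–Schwarz, for every unit vector $b$,

$$\int|b^Tx|^j\,d(Q_t+|\widetilde Q_t|)\le C_j .$$

Under $P$, the mixed cumulants of $(t^T\mathbf X,b^T\mathbf X)$ equal $b^Tt$ at order two and are $O(\|t\|_\infty)=O(m^{-1/2})$ at higher orders. Using $Eq(U)=0$, (A.4) and Cauchy–Schwarz, we get for $j\le4K$

$$|E_{Q_t}(b^T\mathbf X)^j-E_P(b^T\mathbf X)^j|\le Cm^{-K}(|b^Tt|+m^{-1/2})+Cm^{-N/8}.$$

Here $N>8K$. Lemma A.5 involves only the noise variables, so it applies to every $b\in\mathcal B_s$. For small constants $\rho$ and $\gamma_0$, it follows that

$$\Delta_{4K}(Q_t,b)\ge2\gamma_0s^{-K}\quad\text{whenever }|b^Tt|\le\rho .$$

For a suitable $D$ and all small $\eta$, the perturbation of $Q_t$ in Lemma A.3 therefore belongs to $\mathcal M(\gamma_0s^{-K},\rho,D)$, with true direction $t$. Letting $\eta\to0$, it suffices to bound the success probability under $Q_t$.

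Let $\mathcal S_t=\{|\widehat b^{\,T}t|>\rho\}$. By (A.3), $E_tP^n(\mathcal S_t)\le2e^{-\rho^2m\ell/8}$. By (A.5) and Cauchy–Schwarz,

$$E_tQ_t^n(\mathcal S_t)\le o(1)+\sqrt2\,e^{-\rho^2m\ell/16}(1+C\delta^2)^{n/2}.$$

Since $n\delta^2\le Cc\,m\ell$, this is below $0.1$ when $c$ is small and $s$ is large. □

**Proof for Theorem 3.4:**

Let $t$ be a unit vector supported on the noise variables. Form $\mathbf B_{t,\epsilon}$ by replacing the first column $b_1^*$ of $\mathbf B^*$ with $\sqrt{1-\epsilon^2}\,b_1^*+\epsilon t$. Its columns are orthonormal, its noise rows have Frobenius norm $\epsilon$, and

$$\mathbf B_{t,\epsilon}^T\mathbf X=\operatorname{diag}(\sqrt{1-\epsilon^2},1,\dots,1)\,\mathbf B^{*T}\mathbf X+\epsilon(t^T\mathbf X)e_1.\tag{A.8}$$

If $t^T\mathbf X$ is standard normal and independent of $\mathbf X_1$, then (A.8) has law $F_{\theta_\epsilon}$. The strict constraints on $\theta^*$ ensure that $\theta_\epsilon\in\Theta_{\rm sep}$ for all $\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small constant.

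*(i)* Use the construction with $L=1$, so that $g=\phi$ and $d=3$. The matrix $\mathbf B_{t,\epsilon_0}$ has at most $p_0+2m\le s$ nonzero rows. It satisfies (2.1) when one group has law $Q_t$. Lemmas A.2 and A.3 give the claim.

*(ii)* Choose $t$ with $t^T\mathbf X=Y_1$. Let $f_u$ and $g_u$ be the densities of $Z+uY_1$ and $N(0,1+u^2)$, where $Z\sim N(0,1)$ is independent of $Y_1$. The first three moments of $Y_1$ are those of $Z$. For bounded $u$, Taylor expansion in $L^1$ gives

$$f_u-g_u=\mathcal D_u+\mathcal R_u,\qquad \mathcal D_u=\phi\sum_{j=4}^7\frac{u^j(EY_1^j-EZ^j)}{j!}H_j,\qquad\|\mathcal R_u\|_1\le Cu^8 .$$

Considering separately the sets where $|\mathcal R_u|\le|\mathcal D_u|$ and where this fails, we obtain

$$\int(\sqrt{f_u}-\sqrt{g_u})^2\le4\int\mathcal D_u^2/g_u+2\|\mathcal R_u\|_1\le Cu^8 .$$

Since $\Sigma_k^*\succeq c_2I$, the law $F_{\theta^*}$ has an independent summand $\sqrt{c_2}Ze_1$. Hellinger distance decreases under convolution. So the law of (A.8) under $P$ is within squared Hellinger distance $C\epsilon^8$ of $F_{\theta_\epsilon}$.

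Define $Q$ by giving this projection the law $F_{\theta_\epsilon}$ and keeping the conditional law of $\mathbf X$ given the projection. Then $\|Q^n-P^n\|_1\le C\sqrt{n\epsilon^8}$. Take $\epsilon=cn^{-1/8}$ and apply Lemma A.3.

*(iii)* After a rotation we may assume that $\mathbf X_1\sim F_{\theta^*}$. Write

$$\mathbf B^T\mathbf X=A^T\mathbf X_1+\sum_jT_jW_j,\qquad v=\sum_j\|T_j\|^4,$$

where $T_j\in\mathbb R^r$. We claim that for some constants $J$ and $c$,

$$\Delta_J(P,\mathbf B)\ge cv.\tag{A.9}$$

Since $v\ge\|\mathbf B_W\|_F^4/s$, (A.6) and (A.9) imply (iii) when $n\ge M$. For $n<M$ the bound is trivial.

If (A.9) fails, there is a sequence of dimensions, matrices $\mathbf B$ and parameters $\theta\in\Theta_{\rm sep}$ with $v>0$, along which each fixed moment of $\mathbf B^T\mathbf X$ differs from that of $F_\theta$ by $o(v)$. We may assume that $\theta\to\bar\theta\in\Theta_{\rm sep}$.

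First, $\max_j\|T_j\|\to0$. Otherwise some row tends to $u\ne0$ along a subsequence. Conditional Jensen's inequality, applied to the centered variable $u^T\mathbf B^T(\mathbf X-E\mathbf X)$, then gives in the limit

$$\|u\|^{4k}E\xi^{2k}\le E\{u^T(\mathbf Y-E\mathbf Y)\}^{2k}\le(Ck)^k,\qquad \mathbf Y\sim F_{\bar\theta},$$

for all $k$. This would make $\xi$ sub-Gaussian.

Let $\Phi_\theta$ be the moment generating function of $F_\theta$. The moment generating series of $\mathbf B^T\mathbf X$ is $\Phi_{\theta'}\exp(\sum_{k\ge3}\Gamma_k)$, where

$$\theta'=\Big(\pi_k^*,\ A^T\mu_k^*,\ A^T\Sigma_k^*A+\sum_jT_jT_j^T\Big)_{k\le K},\qquad \Gamma_k(z)=\frac{\kappa_k}{k!}\sum_j(T_j^Tz)^k .$$

In any norm on coefficients, $\Gamma_3$ and $\Gamma_4$ tend to zero, and $\Gamma_k=o(v)$ for each $k\ge5$. Averaging over the unit sphere shows that $\|\Gamma_4\|\asymp v$, because $\kappa_4\ne0$.

It follows that $\Phi_{\theta'}\to\Phi_{\bar\theta}$ coefficientwise. The $K$ components of $\bar\theta$ are distinct. By (a), after relabeling along a subsequence, $\theta'\to\bar\theta$.

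Put $\chi=\|\theta-\theta'\|+\|\Gamma_3\|+\|\Gamma_4\|>0$. Coefficientwise,

$$\Phi_\theta-\Phi_{\theta'}-\Phi_{\theta'}(\Gamma_3+\Gamma_4)=o(\chi).$$

Along a further subsequence, $(\theta-\theta',\Gamma_3+\Gamma_4)/\chi$ tends to a nonzero limit $(\dot\theta,\dot\Gamma)$. Dividing by $\chi$ gives

$$\sum_k\Big\{\dot\pi_k+\bar\pi_k\big(\dot\mu_k^Tz+z^T\dot\Sigma_kz/2-\dot\Gamma(z)\big)\Big\}e^{\bar\mu_k^Tz+z^T\bar\Sigma_kz/2}=0 .$$

By (a), each polynomial in braces vanishes. As $\dot\Gamma$ has only terms of degrees three and four, this forces $\dot\theta=0$ and $\dot\Gamma=0$. The contradiction proves (A.9). □

## Appendix B: A Counter Example for the Projected Likelihood

Our lower bounds concern uniform guarantees, whereas Theorem 4.1 of [21] is a pointwise statement. It asserts the existence of a consistent local optimizer whenever the penalty level satisfies $\lambda_n/\sqrt n\to0$. We note that this statement needs a further assumption, because the score for $\mathbf B$ need not have mean zero.

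Let $X_1$ have the density $f$ of $\frac12N(-1,1)+\frac12N(1,1)$. Let $X_2=\tanh X_1+\xi$, where $\xi$ is an independent Laplace variable. Then (2.1) holds with $r=1$ and $K=2$ exactly for $\mathbf B=\pm e_1$, and both assumptions of [21] are satisfied. Integration by parts gives

$$\frac{d}{d\vartheta}E\log f(X_1\cos\vartheta+X_2\sin\vartheta)\Big|_{\vartheta=0}=\int f'(x)\tanh x\,dx=-E\operatorname{sech}^2X_1<0 .$$

Near each of the finitely many true parameter values, the score is continuous and bounded by $C(1+\|\mathbf X\|^2)$. By the uniform law of large numbers, with probability tending to one the projected log-likelihood has no stationary point in a fixed neighborhood of these values. For $\lambda_n=0$ there is therefore no consistent local optimizer.
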